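\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Sharp Guarantees for Soft Label PU Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In soft label PU learning, a classifier is trained and validated with soft labels in place of the unknown true labels. Lei et al.\ showed that if the expected soft label is uniformly within $\epsilon$ of an increasing function of the class probability, then optimizing the PU metrics costs $O(\epsilon^2)$ in the real metrics. In this paper, we find the exact worst-case cost for $TPR$, $FPR$ and $AUC$. If the class probability has density at most $M$, the increasing function has slope at least $C_h$, and the class prior is $\pi$, then the worst $AUC$ gap is $3M\epsilon^2/(4\pi(1-\pi)C_h^2)$. We then show that the $AUC$ gap stays of second order when the noise is small only in mean square, and we give a sharp bound for every scoring function, whether or not it optimizes the PU metric. Finally, we propose a randomized scoring method that halves the worst-case gap under mean square noise, and we prove that no method can do better.
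\end{abstract}

\end{frontmatter}

\section{Introduction}

In positive-unlabeled (PU) learning, some positive samples are identified and nothing is confirmed about the others~\citep{elkan}. Lei et al.~\citep{lei} introduced a version in which each sample carries a soft label $S\in[0,1]$ that expresses prior evidence about its true label $Y$. Substituting $S$ for $Y$ in the usual metrics gives $TPR_{SPU}$, $FPR_{SPU}$ and $AUC_{SPU}$, which can be estimated without true labels.

The most general guarantee for these metrics is Theorem 4 of~\citep{lei}. It assumes that $\E[S\mid X]$ is everywhere within $\epsilon$ of $h(\Prob(Y=1\mid X))$, where $h'\geq C_h$, and that $\Prob(Y=1\mid X)$ has density at most $M$ on $(0,1)$. With $\pi=\Prob(Y=1)$, it states that an exact optimizer of the PU metrics loses at most $4M\epsilon^2/(\pi C_h^2)$ in $TPR$ and $FPR$, and at most $8M\epsilon^2/(\pi C_h^2)$ in $AUC$.

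However, this guarantee leaves several questions open. It has no matching lower bound, so the actual cost of using soft labels is unknown. It depends on the largest error of the soft labels, so a rule that misjudges one small group of samples makes it vacuous. It covers only exact optimizers, whereas validation compares imperfect models. It also does not tell us whether optimizing the PU metric is the best use of soft labels.

In this paper, we address these questions. All our $AUC$ bounds are expressed through
\begin{equation}
\beta:=\frac{M\epsilon^2}{\pi(1-\pi)C_h^2}.
\label{eq:beta}
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We determine the best constants in all three bounds of \citep[Theorem 4]{lei}. The $AUC$ gap is at most $(3+5p)\beta/4$, in which $p$ is the probability that $\Prob(Y=1\mid X)\in\{0,1\}$, and the coefficient is optimal for every $p<1$. For balanced classes and $p=0$, this lowers the coefficient of $M\epsilon^2/C_h^2$ from $16$ to $3$. Our examples also show that the earlier bound needs a factor $1/(1-\pi)$.

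\item For $p=0$, we replace the uniform bound on the noise by a bound on its mean square, and we bound the real $AUC$ gap of an arbitrary scoring function in terms of its $AUC_{SPU}$ gap. The bound is sharp, and it equals $2\beta$ for exact optimizers. The known plug-in inequality gives only order $\epsilon^{4/3}$ here.

\item We construct a scoring method whose gap under mean square noise is at most $\beta$, and we show that this is exactly the minimax value. Under uniformly bounded noise, no method can guarantee less than $2\beta/3$.
\end{itemize}

\section{Related Work}

\medskip
\noindent\textbf{Ranking from PU and corrupted labels.}
If labeled positives are selected completely at random, the PU version of $AUC$ is an affine function of the real one~\citep{jain}. Lei et al.~\citep{lei} extend this to soft labels. Menon et al.~\citep{menon} prove $AUC$ consistency, with a linear regret bound, for a class of instance-dependent noise that preserves the order of class probabilities. More recently, Kumagai et al.~\citep{kumagai} recover the optimal ranking from biased PU data when the confidence values are a strictly increasing function of the class probability. Ushio et al.~\citep{ushio} use corrupted soft labels to estimate the value of the optimal $AUC$. We study the ranking loss that arises when the order is not preserved.

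\medskip
\noindent\textbf{Plug-in bounds for bipartite ranking.}
Cl\'emen\c{c}on et al.~\citep{clv} express the $AUC$ gap as an expectation over misordered pairs, and our proofs start from their formula. Under a low-noise condition with exponent $\alpha$, Cl\'emen\c{c}on and Robbiano~\citep{cr} bound the gap of a plug-in rule by its uniform error to the power $1+\alpha$, or by its mean squared error to the power $(1+\alpha)/(2+\alpha)$. The second exponent also appears in Agarwal~\citep{agarwal} and recently in Sun and Cai~\citep{sun}. A bounded density corresponds to $\alpha=1$, where this exponent is $2/3$. Our mean square bound has exponent $1$.

\medskip
\noindent\textbf{Inversions and soft ranks.}
Dutton~\citep{dutton} determines the largest number of inversions in a nearly sorted permutation, and Sack and \'Ulfarsson~\citep{sack} study inversion statistics weighted by length. Our main lemma is an extremal inequality for inversions weighted by length, which we have not found in the literature. Our scoring method uses the population version of the soft rank of Blondel et al.~\citep{blondel}, which is a Euclidean projection onto the permutahedron. Randomized decoding of such projections is used in online prediction by Sakaue et al.~\citep{sakaue}.

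\medskip
\noindent\textbf{Our position.}
The model, the PU metrics and the order $\epsilon^2$ under uniformly bounded noise come from~\citep{lei}. We add the exact worst case, sharp guarantees under a weaker noise assumption, and lower bounds that apply to all learning methods.

\section{Problem Statement}

Let $X\in\R^d$ be the feature, $Y\in\{0,1\}$ the hidden label and $S\in[0,1]$ the soft label. Write
\begin{equation}
\eta=\E[Y\mid X],\qquad \eta_S=\E[S\mid X],\qquad \pi=\E[Y],\qquad \pi_S=\E[S],
\end{equation}
and suppose that $\pi,\pi_S\in(0,1)$. Classifiers $\hat Y$ and scoring functions $g$ may be randomized. That is, they may depend on $X$ and on an independent uniform variable $\xi$, drawn afresh for each sample. The real rates of a classifier are
\begin{equation}
TPR(\hat Y)=\frac{\E[Y\hat Y]}{\pi},\qquad FPR(\hat Y)=\frac{\E[(1-Y)\hat Y]}{1-\pi}.
\end{equation}
Their PU counterparts use $S$ and $\pi_S$ in place of $Y$ and $\pi$.

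A prime on a random variable denotes its value on an independent sample, and $I$ is the indicator function. With $k(u,v)=I(u>v)+\frac12I(u=v)$, the areas under the two ROC curves of $g$ are
\begin{equation}
AUC(g)=\frac{\E[Y(1-Y')k(g,g')]}{\pi(1-\pi)},\quad
AUC_{SPU}(g)=\frac{\E[S(1-S')k(g,g')]}{\pi_S(1-\pi_S)}.
\end{equation}
They are maximized by $\eta$ and $\eta_S$, respectively (see Lemma~\ref{lem:rank}). We study the gaps
\begin{eqnarray}
\Delta(g)&=&AUC(\eta)-AUC(g),\\
\Delta_S(g)&=&AUC_{SPU}(\eta_S)-AUC_{SPU}(g).
\end{eqnarray}
We call $g$ \emph{PU-optimal} if $\Delta_S(g)=0$. This includes every $g$ that attains the optimal $ROC_{SPU}$ curve. We call a classifier PU-optimal if, for some $T$, it equals $1$ when $\eta_S>T$ and $0$ when $\eta_S<T$. These are the classifiers on the optimal $ROC_{SPU}$ curve. By randomizing ties, one can be found with any prescribed positive rate.

Throughout the paper we keep the density condition of~\citep{lei}.

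\begin{ass}\label{ass:density}
There is $M>0$ such that $\Prob(a\leq\eta\leq b)\leq M(b-a)$ whenever $0<a<b<1$.
\end{ass}

This condition allows mass at the two endpoints, which we denote by
\begin{equation}
p=\Prob(\eta\in\{0,1\}).
\end{equation}
If $p=0$, then $\eta$ has a density bounded by $M$, which forces
\begin{equation}
2M\min(\pi,1-\pi)\geq1.
\label{eq:admissible}
\end{equation}

\section{Analysis of PU metrics}

We first find the exact cost of optimizing the PU metrics under the noise assumption of~\citep{lei}, and then weaken that assumption.

\subsection{Under Noisy Monotonic Expected Label Assumption}

\begin{ass}\label{ass:uniform}
(Noisy Monotonic Expected Label Assumption) There are $C_h>0$ and $h:[0,1]\to\R$ such that

(a) $h(t)-C_ht$ is nondecreasing;

(b) $|\eta_S-h(\eta)|\leq\epsilon$ almost surely.
\end{ass}

This is Assumption 4 of~\citep{lei}, except that $h$ need not be differentiable.

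\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:density} and \ref{ass:uniform} hold. If $p>0$, assume also that $2\epsilon<C_h$. Put $c_p=1$ if $p=0$, and $c_p=2$ otherwise.

(1) If $\hat Y$ is any classifier and $\hat Y_S$ is a PU-optimal classifier with $\E[\hat Y_S]=\E[\hat Y]$, then
\begin{eqnarray}
TPR(\hat Y)-TPR(\hat Y_S)&\leq&\frac{c_pM}{\pi C_h^2}\epsilon^2,\label{eq:tpr}\\
FPR(\hat Y_S)-FPR(\hat Y)&\leq&\frac{c_pM}{(1-\pi)C_h^2}\epsilon^2.\label{eq:fpr}
\end{eqnarray}

(2) Every PU-optimal scoring function $g$ satisfies
\begin{equation}
\Delta(g)\leq\frac{3+5p}{4}\cdot\frac{M\epsilon^2}{\pi(1-\pi)C_h^2}.
\label{eq:auc}
\end{equation}
\end{thm}

The condition $2\epsilon<C_h$ only prevents the noise from exchanging samples with $\eta=0$ and samples with $\eta=1$, a loss that $M$ cannot control.

The difficult part is the coefficient in \eqref{eq:auc}. Two samples can be misordered only if their values of $\eta$ differ by at most $2\epsilon/C_h$. The usual plug-in argument counts all such pairs and gives $2\beta$. However, these pairs cannot all be misordered by the same noise. Lemma~\ref{lem:inversion} shows that at most $3/8$ of the resulting bound can be realized when $p=0$. The next theorem shows that nothing more can be gained.

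\begin{thm}\label{thm:sharp}
Fix $C_h\in(0,1]$.

(1) Let $M$ and $\pi$ satisfy \eqref{eq:admissible}. Along a sequence $\epsilon\to0$, there are distributions satisfying Assumptions \ref{ass:density} and \ref{ass:uniform}, with prior $\pi$ and $p=0$, for which equality is attained in \eqref{eq:tpr}, \eqref{eq:fpr} and \eqref{eq:auc}.

(2) Let $p\in(0,1)$ and $M\geq1-p$. Along a sequence $\epsilon\to0$, there are distributions satisfying the two assumptions, with endpoint mass $p$, for which equality is attained in \eqref{eq:tpr} and \eqref{eq:fpr}, and the ratio of the two sides of \eqref{eq:auc} tends to $1$.

In both cases $\hat Y$ lies on the optimal $ROC$ curve.
\end{thm}

For $\pi>29/32$, the gap $3\beta/4$ in part (1) exceeds $8M\epsilon^2/(\pi C_h^2)$. Hence the $AUC$ bound of \citep[Theorem 4]{lei} does not hold as stated for such priors. The reason is that the $FPR$ gap in its proof should be normalized by $1-\pi$ rather than by $\pi$. Its conclusion that the gap is of second order is unaffected.

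\subsection{Under Mean Square Monotonic Expected Label Assumption}

Soft labels built from simple rules can be accurate for most samples and far off for a few. The following assumption allows this.

\begin{ass}\label{ass:ms}
(Mean Square Monotonic Expected Label Assumption) There are $C_h>0$ and $h:[0,1]\to\R$ such that

(a) $h(t)-C_ht$ is nondecreasing;

(b) $\E[(\eta_S-h(\eta))^2]\leq\epsilon^2$.
\end{ass}

Assumption \ref{ass:uniform} implies Assumption \ref{ass:ms} with the same $\epsilon$.

\begin{thm}\label{thm:ms}
Let Assumptions \ref{ass:density} and \ref{ass:ms} hold with $p=0$, and let $\kappa=\pi_S(1-\pi_S)/(C_h\pi(1-\pi))$. Then every scoring function $g$ satisfies
\begin{equation}
\sqrt{\Delta(g)}\leq\sqrt{\frac\beta2}+\sqrt{\frac\beta2+\kappa\Delta_S(g)}.
\label{eq:transfer}
\end{equation}
In particular, $\Delta(g)\leq2\beta$ if $g$ is PU-optimal. For all $C_h\in(0,1]$, all $M,\pi$ satisfying \eqref{eq:admissible}, and every prescribed value of $\kappa\Delta_S(g)/\beta$ in $[0,\infty)$, equality is attained along a sequence $\epsilon\to0$.
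\end{thm}

Theorem \ref{thm:ms} supports model selection by $AUC_{SPU}$, since it implies $\Delta(g)\leq2\beta+2\kappa\Delta_S(g)$ for every candidate. For $\epsilon=0$, \eqref{eq:transfer} becomes $\Delta(g)\leq\kappa\Delta_S(g)$, which is a linear bound of the type proved in~\citep{menon}. To see the gain from the weaker assumption, suppose that $\eta_S=h(\eta)$ except on a set of probability $q$, where the error is of constant size. Then Assumption \ref{ass:uniform} gives a bound that does not decrease with $q$, whereas Theorem \ref{thm:ms} gives $O(q)$ for PU-optimal scoring.

\section{Learning Methods}

The method of~\citep{lei} estimates $\eta_S$ and ranks samples by the estimate. It therefore follows differences in the score even when they are small enough to be caused entirely by noise. We now show that randomizing such comparisons improves the worst case.

Define the \emph{rank function} of a scoring function by
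\begin{equation}
r_g=\E[k(g,g')\mid X].
\end{equation}
Let $\mathcal K$ be the set of all $r\in L^2(\Prob_X)$ such that $\E[\varphi(r)]\leq\int_0^1\varphi(u)du$ for every convex $\varphi:\R\to\R$. Lemma~\ref{lem:K} shows that $\mathcal K$ is closed and convex, and that it is exactly the set of rank functions. Given a square integrable score $s=s(X)$, our method has two steps. First, compute the projection
\begin{equation}
r^*=\underset{r\in\mathcal K}{\arg\min}\ \E\left[\left(\frac{2M}{C_h}s-r\right)^2\right].
\label{eq:projection}
\end{equation}
Second, output a randomized scoring function $\tilde s$ with $r_{\tilde s}=r^*$, as constructed in Lemma~\ref{lem:K}. The method uses the distribution of $X$ and the ratio $M/C_h$. It does not use $h$, $\epsilon$ or $\pi$.

\begin{thm}\label{thm:method}
Let Assumption \ref{ass:density} hold with $p=0$, and let $h(t)-C_ht$ be nondecreasing. For every square integrable $s=s(X)$,
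\begin{equation}
\Delta(s)\leq\frac{2M\,\E[(s-h(\eta))^2]}{\pi(1-\pi)C_h^2},\qquad
\Delta(\tilde s)\leq\frac{M\,\E[(s-h(\eta))^2]}{\pi(1-\pi)C_h^2}.
\label{eq:method}
\end{equation}
In particular, under Assumption \ref{ass:ms}, the choice $s=\eta_S$ gives $\Delta(\tilde s)\leq\beta$.
\end{thm}

This theorem also applies to trained models. Suppose that $s$ takes values in $(0,1)$, and that its cross entropy $-\E[S\ln s+(1-S)\ln(1-s)]$ exceeds that of $\eta_S$ by $\mathcal E$. Pinsker's inequality gives $\E[(s-\eta_S)^2]\leq\mathcal E/2$. Under Assumption \ref{ass:ms}, the expectations in \eqref{eq:method} are therefore at most $(\epsilon+\sqrt{\mathcal E/2})^2$.

It remains to ask whether another method could do better. The following result holds even if the learner knows the distribution of $(X,S)$ exactly.

\begin{thm}\label{thm:lower}
Fix $C_h\in(0,1]$ and $M,\pi$ satisfying \eqref{eq:admissible}. Along a sequence $\epsilon\to0$, there are two distributions with the same law of $(X,S)$, both satisfying Assumptions \ref{ass:density} and \ref{ass:ms} with prior $\pi$ and $p=0$, whose gaps obey
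\begin{equation}
\tfrac12\left(\Delta^{(0)}(g)+\Delta^{(1)}(g)\right)\geq\beta\qquad\text{for every scoring function }g.
\end{equation}
The same holds with Assumption \ref{ass:uniform} in place of Assumption \ref{ass:ms} and $2\beta/3$ in place of $\beta$.
\end{thm}

The output of a learner has the same law under the two distributions. Its expected gap is thus at least the stated bound under one of them, for any sample size.

\section{Discussion}

\subsection{Comparison of the two assumptions}

Table \ref{tab:summary} collects the results for $p=0$. Under uniformly bounded noise, optimizing the PU metric is within a factor $9/8$ of the best possible method. We have not determined the exact minimax constant in this case. Under mean square noise, optimizing the PU metric is worse than the best method by a factor of exactly $2$.

\begin{table}[htbp]
\centering
\caption{Best constant $c$ in the guarantee $\Delta\leq c\beta$, for $p=0$.}
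\label{tab:summary}
\small
\begin{tabular}{lcc}
\toprule
Noise & PU-optimal scoring & Best method\\
\midrule
Uniformly bounded & $3/4$ & between $2/3$ and $3/4$\\
Bounded in mean square & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Samples with deterministic labels}

Mass at $\eta\in\{0,1\}$ changes only the constants in Theorem \ref{thm:main}, but it has to be excluded in Theorem \ref{thm:ms}. Let $\eta=0$ with probability $1/2$, and let $\eta$ be uniform on $(0,1)$ otherwise. Take $h(t)=t$ and $\eta_S=\eta I(\eta>\tau)$. The mean squared noise is $\tau^3/6$. By Lemma~\ref{lem:rank}, the ties between $\eta=0$ and $\eta\in(0,\tau]$ already give $\pi(1-\pi)\Delta(\eta_S)\geq\tau^2/16$. Thus the gap is not $O(\epsilon^2)$.

\section{Conclusion}

We have determined how much real performance can be lost by optimizing soft label PU metrics under the noisy monotonic assumption. We have also shown that, when the class probability has a bounded density, a second order $AUC$ guarantee needs only mean square control of the noise, and extends to models that optimize the PU metric approximately. Under this weaker assumption, a randomized ranking obtained by one projection is minimax optimal.

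\newpage
\appendix

\ref{sec:prelim} contains two standard facts about ranks, and \ref{sec:inversion} proves the inequality behind Theorem \ref{thm:main}. The theorems are then proved in order. We write $u_+=\max(u,0)$, and $\|\cdot\|$ denotes the $L^2$ norm.

\section{Rank functions}\label{sec:prelim}

For a square integrable function $Z$ of $X$, define
\begin{equation}
D_Z(g)=\E[(Z'-Z)_+k(g,g')]\geq0.
\end{equation}
The first lemma is a form of the pairwise formula of~\citep{clv}.

\begin{lem}\label{lem:rank}
For every scoring function $g$,
\begin{equation}
\E[Zr_g]=\tfrac12\E[Z]+\tfrac14\E|Z-Z'|-D_Z(g).
\label{eq:rank}
\end{equation}
If $Z$ is a nondecreasing function of $\eta$, then
\begin{equation}
\E[Z(r_\eta-r_g)]=D_Z(g)\geq0.
\label{eq:monotone}
\end{equation}
Moreover, $\pi(1-\pi)\Delta(g)=D_\eta(g)$ and $\pi_S(1-\pi_S)\Delta_S(g)=D_{\eta_S}(g)$.
\end{lem}

\begin{proof}
Since $k(g,g')+k(g',g)=1$, exchanging the two samples gives
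\begin{eqnarray*}
\E[Zr_g]&=&\tfrac12\E[Z]+\tfrac12\E[(Z-Z')k(g,g')],\\
\E[(Z-Z')_+k(g,g')]&=&\tfrac12\E|Z-Z'|-D_Z(g).
\end{eqnarray*}
These imply \eqref{eq:rank}. If $Z$ is nondecreasing in $\eta$, then $Z'>Z$ implies $\eta'>\eta$. Hence $D_Z(\eta)=0$, and \eqref{eq:monotone} follows. The same symmetry gives $\E[YY'k(g,g')]=\pi^2/2$, so that $\pi(1-\pi)AUC(g)=\E[\eta r_g]-\pi^2/2$. With \eqref{eq:rank}, this proves the formula for $\Delta$. The proof for $\Delta_S$ is identical.
\end{proof}

For the second lemma we use Strassen's theorem~\citep{strassen}: if $R$ and $V$ are integrable real random variables with $\E[\varphi(R)]\leq\E[\varphi(V)]$ for all convex $\varphi$, then they have a coupling in which $\E[V\mid R]=R$.

\begin{lem}\label{lem:K}
The set $\mathcal K$ is closed and convex in $L^2(\Prob_X)$, and it equals the set of rank functions of scoring functions.
\end{lem}

\begin{proof}
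Convexity is immediate. Closedness follows from Fatou's lemma along an almost surely convergent subsequence, after subtracting an affine minorant from $\varphi$.

Given $g$ and an independent uniform variable $\zeta$, the variable $V=\Prob(g'<g\mid g)+\zeta\,\Prob(g'=g\mid g)$ is uniform on $[0,1]$, and $r_g=\E[V\mid X]$. Hence $r_g\in\mathcal K$ by Jensen's inequality.

Conversely, let $r\in\mathcal K$. Apply Strassen's theorem to $R=r(X)$ and a uniform $V$, and let $g(X,\xi)$ be the $\xi$-quantile of the conditional law of $V$ given $R=r(X)$. Then $g$ is uniform on $[0,1]$, so $r_g=\E[g\mid X]=r$.
\end{proof}

\section{An inequality for inversions}\label{sec:inversion}

Consider points $(x,w)$, in which $x$ is a position and the mark $w\in[0,1]$ is a shift. A pair with $x<x'$ is \emph{inverted} if $x+w\geq x'+w'$, and its \emph{length} is $x'-x$.

\begin{lem}\label{lem:inversion}
Let $m$ be a finite Borel measure on $\R\times[0,1]$ with bounded support, whose first marginal has density at most $1$. Then
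\begin{equation}
J:=\iint(x'-x)\,I(0<x'-x\leq w-w')\,dm(x,w)\,dm(x',w')\leq\frac3{16}\,m(\R\times[0,1]).
\end{equation}
\end{lem}

\begin{proof}
Write $dm=dx\,m_x(dw)$ with $m_x([0,1])\leq1$. Call a point \emph{high} if $w>1/2$ and \emph{low} otherwise, and let $m_{low}$ be the mass of the low points. For $0\leq a\leq1/2$, define
\[
A(x)=m_x((\tfrac12,1]),\qquad \alpha(x,a)=m_{x+a}((1-a,1])\leq A(x+a).
\]
We have to show that $J-\frac3{16}m_{low}\leq\frac3{16}\int A$. We first bound the left side by an expression that depends only on $A$, and then evaluate that expression exactly.

\medskip
\noindent\emph{Step 1: three kinds of inverted pairs.}
Let $J_1$ be the contribution of pairs whose left point is high and whose length is $a\leq1/2$. The right point of such a pair has mark at most $1-a$. Therefore
\[
J_1\leq\int A(x)\left(\frac18-\int_0^{1/2}a\,\alpha(x,a)\,da\right)dx.
\]
Let $J_2$ be the contribution of pairs whose left point is low. The length is at most the mark of this point, so
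\[
J_2\leq\int_{\{w\leq1/2\}}\frac{w^2}2\,dm.
\]
The remaining pairs have length $1-a$ with $0\leq a<1/2$. Write the right point as $(x+1,w)$. The left point has position $x+a$ and mark at least $w+1-a$. Thus $w\leq a$, the right point is low, and the left mark is at least $1-a$. Their contribution satisfies
\[
J_3\leq\int dx\int_{[0,1/2]}m_{x+1}(dw)\int_w^{1/2}(1-a)\,\alpha(x,a)\,da.
\]
Left marks equal to $1-a$ can be ignored here, because $\int m_{x+a}(\{1-a\})dx=m(\R\times\{1-a\})$ vanishes for all but countably many $a$.

Define
\[
N(x)=\max_{0\leq w\leq1/2}\left(\frac{w^2}2+\int_w^{1/2}(1-a)\,\alpha(x,a)\,da-\frac3{16}\right)_+.
\]
Since $m_{x+1}$ has mass at most $1$, we have $J_2+J_3-\frac3{16}m_{low}\leq\int N$. With $B=1-A$, it follows that
\begin{equation}
J-\frac3{16}m_{low}\leq\int\left[A(x)\left(\frac18+N(x)-\int_0^{1/2}a\,\alpha(x,a)\,da\right)+B(x)N(x)\right]dx.
\label{eq:step1}
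\end{equation}

\medskip
\noindent\emph{Step 2: pointwise bounds.}
For measurable $f:\R\to[0,1]$, let
\[
F_f(x,t)=\int_x^{x+t}f,\qquad G_f(x)=2\int_0^{1/2}\left(F_f(x,t)-\tfrac14\right)_+dt.
\]
We claim that for all $w\in[0,1/2]$,
\begin{equation}
\frac{w^2}2+\int_w^{1/2}(1-2a)f(x+a)\,da-\frac3{16}\leq G_f(x).
\label{eq:aux}
\end{equation}
For $w\geq1/4$, the left side is at most $w^2/2+(1/2-w)^2-3/16$. This is convex in $w$ and negative at $w=1/4$ and $w=1/2$, so \eqref{eq:aux} holds. For $w\leq1/4$, we use
\begin{eqnarray*}
G_f(x)&\geq&2\int_{1/4}^{1/2}\left(F_f(x,t)-\tfrac14\right)dt\\
&=&\frac12\int_0^{1/4}f(x+a)\,da+\int_{1/4}^{1/2}(1-2a)f(x+a)\,da-\frac18.
\end{eqnarray*}
The left side of \eqref{eq:aux} minus the right side is then at most
\[
\frac{w^2}2+\int_w^{1/4}\left(\tfrac12-2a\right)da-\frac1{16}=\frac{w(3w-1)}2\leq0.
\]
This proves the claim.

Since $0\leq\alpha(x,a)\leq A(x+a)$ and $G_A\geq0$, \eqref{eq:aux} with $f=A$ gives
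\begin{equation}
N(x)-\int_0^{1/2}a\,\alpha(x,a)\,da\leq G_A(x).
\label{eq:NA}
\end{equation}
Next, define
\[
H(x)=\int_0^{1/2}(1-2a)B(x+a)\,da=2\int_0^{1/2}F_B(x,t)\,dt.
\]
From $(1-a)\alpha(x,a)\leq a+(1-2a)A(x+a)$ we obtain
\[
\frac{w^2}2+\int_w^{1/2}(1-a)\,\alpha(x,a)\,da\leq\frac18+\frac14-H(x).
\]
Therefore
\begin{equation}
N\leq\left(\tfrac3{16}-H\right)_+=\tfrac3{16}-H+\left(H-\tfrac3{16}\right)_+\leq\tfrac3{16}-H+G_B,
\label{eq:NB}
\end{equation}
in which the last step is \eqref{eq:aux} with $f=B$ and $w=0$.

\medskip
\noindent\emph{Step 3: integration.}
Choose a bounded interval that contains all positions in the support of $m$, with a margin of $1$ on both sides. The integrand of \eqref{eq:step1} vanishes outside this interval. Extend $A$ and $B$ periodically from it. Because of the margin, $G_A$, $G_B$ and $H$ do not change on the interval. From now on, integrals in $x$ are over one period. By \eqref{eq:step1}, \eqref{eq:NA} and \eqref{eq:NB},
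\begin{equation}
J-\frac3{16}m_{low}\leq\frac18\int A+\frac3{16}\int B+\int(AG_A+BG_B-BH).
\label{eq:step3}
\end{equation}

Let $f\in\{A,B\}$, and let $\varphi$ be continuously differentiable with $\varphi(0)=0$. For fixed $t$, the function $x\mapsto\varphi(F_f(x,t))$ is periodic and Lipschitz, so its derivative $\varphi'(F_f)(f(x+t)-f(x))$ has integral zero. Also, $\partial_t\varphi(F_f)=\varphi'(F_f)f(x+t)$ almost everywhere. Hence
\begin{equation}
\int f(x)\int_0^{1/2}\varphi'(F_f(x,t))\,dt\,dx=\int\varphi\left(F_f(x,\tfrac12)\right)dx.
\label{eq:window}
\end{equation}
Put $b(x)=F_B(x,1/2)$, so that $F_A(x,1/2)=1/2-b(x)$ and $\int b=\frac12\int B$. Applying \eqref{eq:window} with $\varphi(u)=(u-1/4)_+^2$ and with $\varphi(u)=u^2$ gives
\[
\int AG_A=\int\left(\tfrac14-b\right)_+^2,\qquad \int BG_B=\int\left(b-\tfrac14\right)_+^2,\qquad \int BH=\int b^2.
\]
The last integral in \eqref{eq:step3} thus equals
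\[
\int\left[\left(b-\tfrac14\right)^2-b^2\right]=\int\left(\frac1{16}-\frac b2\right)=\frac1{16}\int(A+B)-\frac14\int B.
\]
The terms in $\int B$ cancel, and the right side of \eqref{eq:step3} is $\frac3{16}\int A$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

It suffices to treat $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit. Let $\delta=2\epsilon/C_h$. By hypothesis, $p=0$ or $\delta<1$.

\medskip
\noindent\emph{Part (1).}
Let $E_1=\{\hat Y=1,\hat Y_S=0\}$ and $E_0=\{\hat Y=0,\hat Y_S=1\}$. These events have the same probability, which we may assume is positive. With $R=\E[\eta(\hat Y-\hat Y_S)]$, the left sides of \eqref{eq:tpr} and \eqref{eq:fpr} are $R/\pi$ and $R/(1-\pi)$. We need to show that $R\leq c_pM\delta^2/4$.

Let $a$ be the essential infimum of $\eta$ on $E_0$, and let $b$ be its essential supremum on $E_1$. If $T$ is the threshold of $\hat Y_S$, then $h(\eta)\leq T+\epsilon$ on $E_1$ and $h(\eta)\geq T-\epsilon$ on $E_0$. Hence $b-a\leq\delta$. We have $R=\int_0^1Q(t)dt$, in which
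\begin{eqnarray*}
Q(t)&=&\Prob(E_1,\eta>t)-\Prob(E_0,\eta>t)\\
&=&\Prob(E_0,\eta\leq t)-\Prob(E_1,\eta\leq t)\\
&\leq&\min\{\Prob(t<\eta\leq b),\ \Prob(a\leq\eta\leq t)\}.
\end{eqnarray*}
In particular, $Q(t)\leq0$ unless $a\leq t<b$. If $p=0$, then $Q(t)\leq M\min(b-t,t-a)$ on $(a,b)$, so $R\leq M\delta^2/4$. Otherwise $\delta<1$, so $a>0$ or $b<1$. Then one of the bounds $M(t-a)$ and $M(b-t)$ holds throughout $(a,b)$, and $R\leq M\delta^2/2$.

\medskip
\noindent\emph{Part (2).}
By Lemma \ref{lem:rank}, $D_{\eta_S}(g)=0$. Hence $k(g,g')=0$ almost surely on $\{\eta_S'>\eta_S\}$, and
\begin{equation}
D_\eta(g)\leq\E[(\eta'-\eta)_+I(\eta_S'\leq\eta_S)].
\label{eq:pairs}
\end{equation}
Define
\[
x=\frac\eta\delta,\qquad w=\frac{\eta_S-h(\eta)+\epsilon}{2\epsilon}\in[0,1].
\]
If $\eta'>\eta$ and $\eta_S'\leq\eta_S$, then
\[
C_h(\eta'-\eta)\leq h(\eta')-h(\eta)\leq2\epsilon(w-w').
\]
This says that $0<x'-x\leq w-w'$, and in particular $\eta'-\eta\leq\delta$.

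Let $m$ be the law of $(x,w)$ restricted to $\{0<\eta<1\}$ and divided by $M\delta$. By Assumption \ref{ass:density}, its first marginal has density at most $1$. Its mass is $(1-p)/(M\delta)$. By Lemma \ref{lem:inversion}, the pairs with $\eta,\eta'\in(0,1)$ contribute to \eqref{eq:pairs} at most
\[
\delta(M\delta)^2\cdot\frac3{16}\cdot\frac{1-p}{M\delta}=\frac3{16}(1-p)M\delta^2.
\]
The pairs with exactly one value in $\{0,1\}$ contribute at most $p\int_0^\delta Mt\,dt=pM\delta^2/2$. The pairs with $\eta=0$ and $\eta'=1$ contribute nothing, because $p=0$ or $\delta<1$. Altogether,
\[
D_\eta(g)\leq\frac{3+5p}{16}M\delta^2=\frac{3+5p}4\cdot\frac{M\epsilon^2}{C_h^2}.
\]
Dividing by $\pi(1-\pi)$ gives \eqref{eq:auc}.

\section{Proof of Theorem \ref{thm:sharp}}

In all the examples of this and the following sections, $h(t)=C_ht$, the label $Y$ is Bernoulli with mean $\eta(X)$, and $S=\eta_S(X)\in[0,1]$. As $\epsilon\to0$, $\eta_S-C_h\eta$ tends uniformly to zero, so $\mathrm{Cov}(S,Y)\to C_h\mathrm{Var}(\eta)>0$. The examples therefore also meet the basic requirement $\E[S\mid Y=1]>\E[S\mid Y=0]$ of~\citep{lei} for small $\epsilon$. When \eqref{eq:admissible} holds, we write
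\[
\mathcal I=\left[\pi-\frac1{2M},\ \pi+\frac1{2M}\right]\subseteq[0,1].
\]

\medskip
\noindent\emph{Part (1).}
Let $X$ be uniform on $\mathcal I$, and let $\eta=X$. For an integer $n$, put $\delta=2/(3Mn)$ and $\epsilon=C_h\delta/2$. Divide $\mathcal I$ into $n$ blocks of length $3\delta/2$. In the block with left endpoint $x_0$, write $X=x_0+\delta t$ and set
\[
\eta_S=C_h(x_0+\delta\sigma(t)),\qquad g=x_0+\delta\gamma(t),
\]
in which
\[
\begin{array}{c|cccc}
t&[0,\frac12]&(\frac12,\frac34)&[\frac34,1)&[1,\frac32)\\[3pt]\hline
\sigma(t)&t+\frac12&1&\frac12&t-\frac12\\[3pt]
\gamma(t)&2t+\frac14&2-t&1-t&2t-\frac74
\end{array}
\]
Since $|\sigma(t)-t|\leq1/2$, Assumption \ref{ass:uniform} holds. The value $\sigma(t)$ is $3/8+\gamma(t)/2$ clipped to $[1/2,1]$. Hence $\eta_S$ is a nondecreasing function of $g$, and $g$ is PU-optimal.

The map $\gamma$ preserves Lebesgue measure on $[0,3/2]$. Indeed, its two outer pieces each cover $[1/4,5/4]$ with slope $2$, and its two inner pieces cover the rest with slope $-1$. Thus $g$ is uniform on $\mathcal I$, and $r_\eta-r_g=M(X-g)$. Moreover,
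\[
\int_0^{3/2}(t-\gamma(t))^2dt=\frac{13}{96}+\frac7{48}+\frac7{48}+\frac{13}{96}=\frac9{16}.
\]
By \eqref{eq:monotone} and $\E[g^2]=\E[X^2]$,
\begin{equation}
D_\eta(g)=M\E[X(X-g)]=\frac M2\E[(X-g)^2]=\frac{M\delta^2}2\cdot\frac23\cdot\frac9{16}=\frac3{16}M\delta^2.
\label{eq:example}
\end{equation}
This is equality in \eqref{eq:auc}.

Now let $c$ be the center of one block, and take $\hat Y=I(X>c)$ and $\hat Y_S=I(\eta_S>C_hc)$. They differ only in that block, where $\hat Y_S$ accepts $t\in(1/4,3/4)$ in place of $t\in(3/4,5/4)$. So the positive rates agree and $\E[\eta(\hat Y-\hat Y_S)]=M\delta^2/4$. This is equality in \eqref{eq:tpr} and \eqref{eq:fpr}.

We add two remarks on this example. Every other PU-optimal classifier accepts a subset or a superset of $\{\hat Y_S=1\}$, up to a null set, so a different positive rate cannot reduce both gaps. Also, the ties in $\eta_S$ are not essential. For $\tau\in(0,1)$, the soft label $(1-\tau)\eta_S+\tau C_hg$ is strictly increasing in $g$ and has noise at most $(1+\tau)\epsilon$, and ranking by it gives the same loss \eqref{eq:example}.

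\medskip
\noindent\emph{Part (2).}
Let $X$ be uniform on $[-p/M,(1-p)/M]$, and let $\eta=X_+$. Define $\delta$ by $\delta(1+3n/2)=(1-p)/M$, and put $\epsilon=C_h\delta/2$. Take $n$ large enough that $\delta<1$ and $M\delta\leq p$. On $\{X>\delta\}$, use $n$ blocks as in part (1). On $\{X\leq\delta\}$, set $\eta_S=C_h\delta/2$ and $g=(\delta/2)I(X\leq0)$. Both assumptions hold, and $g$ is PU-optimal.

The pairs with $X\leq0<X'\leq\delta$ contribute $pM\delta^2/2$ to $D_\eta(g)$. Conditionally on both samples exceeding $\delta$, \eqref{eq:example} applies with density $M/(1-p-M\delta)$. Therefore
\[
D_\eta(g)\geq\frac p2M\delta^2+\frac3{16}(1-p-M\delta)M\delta^2,
\]
and the ratio of the two sides of \eqref{eq:auc} tends to $1$. Finally, take $\hat Y=I(X>0)$ and $\hat Y_S=I(X>\delta)+I(-\delta\leq X\leq0)$. The latter is PU-optimal, the positive rates agree, and $\E[\eta(\hat Y-\hat Y_S)]=M\delta^2/2$. This is equality in \eqref{eq:tpr} and \eqref{eq:fpr}.

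\section{Proof of Theorem \ref{thm:ms}}\label{sec:ms}

Write $U=r_\eta$, $r=r_g$ and $D=D_\eta(g)=\E[\eta(U-r)]$. Since $p=0$, the cdf $F$ of $\eta$ is $M$-Lipschitz, and $U=F(\eta)$ is uniform on $[0,1]$. Both $M\eta-F(\eta)$ and $h(\eta)-C_h\eta$ are nondecreasing in $\eta$. By \eqref{eq:monotone},
\begin{eqnarray}
\E[U(U-r)]&\leq&MD,\label{eq:curvature}\\
C_hD&\leq&\E[h(\eta)(U-r)].\label{eq:slope}
\end{eqnarray}
Lemma \ref{lem:K} gives $\|r\|\leq\|U\|$. Hence
\[
\|U-r\|^2=2\E[U(U-r)]+\|r\|^2-\|U\|^2\leq2MD.
\]
For any square integrable $s=s(X)$, \eqref{eq:rank} gives $\E[s(U-r)]=D_s(g)-D_s(\eta)\leq D_s(g)$. Together with \eqref{eq:slope} and the Cauchy--Schwarz inequality, this yields
\begin{equation}
C_hD\leq D_s(g)+\|s-h(\eta)\|\sqrt{2MD}.
\label{eq:quadratic}
\end{equation}
Take $s=\eta_S$ and divide by $C_h\pi(1-\pi)$. We obtain $\Delta(g)\leq\kappa\Delta_S(g)+\sqrt{2\beta\Delta(g)}$. Solving this quadratic inequality in $\sqrt{\Delta(g)}$ gives \eqref{eq:transfer}.

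For equality, let $\eta=X$ be uniform on $\mathcal I$, and divide $\mathcal I$ into $n$ blocks of length $L=1/(Mn)$. Let $c$ be the center of the block that contains $X$. For $\theta\in[0,1)$, set
\[
\eta_S=C_h(c+\theta(X-c)),\qquad g=2c-X.
\]
Assumption \ref{ass:ms} holds with $\epsilon^2=C_h^2(1-\theta)^2L^2/12$. The function $g$ reverses exactly the pairs in a common block. These have probability $ML$ and mean distance $L/3$, so $D_\eta(g)=ML^2/6$ and $D_{\eta_S}(g)=C_h\theta D_\eta(g)$. Therefore
\[
\beta=\tfrac12(1-\theta)^2\Delta(g),\qquad\kappa\Delta_S(g)=\theta\Delta(g).
\]
The right side of \eqref{eq:transfer} is then $\left(\frac{1-\theta}2+\frac{1+\theta}2\right)\sqrt{\Delta(g)}$, so equality holds. The ratio $\kappa\Delta_S(g)/\beta=2\theta/(1-\theta)^2$ takes every value in $[0,\infty)$.

\section{Proof of Theorem \ref{thm:method}}

The first bound follows from \eqref{eq:quadratic} with $g=s$, because $D_s(s)=0$.

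For the second bound, use the notation of \ref{sec:ms} with $g=\tilde s$, so that $r=r^*$. Let $z=2Ms/C_h$ and $e=M(s-h(\eta))/C_h$. Since $r$ is the projection of $z$ onto the closed convex set $\mathcal K$, and $U\in\mathcal K$, we have $\E[(z-r)(U-r)]\leq0$. By \eqref{eq:slope}, $2MD\leq\E[(z-2e)(U-r)]$. Combining this with \eqref{eq:curvature},
\begin{eqnarray*}
MD&\leq&\E[(z-2e-U)(U-r)]\\
&=&\E[(z-r)(U-r)]-\|U-r\|^2-2\E[e(U-r)]\\
&\leq&\|e\|^2-\|U-r+e\|^2\ \leq\ \|e\|^2.
\end{eqnarray*}
Thus $D\leq M\|s-h(\eta)\|^2/C_h^2$, which proves the claim.

\section{Proof of Theorem \ref{thm:lower}}

Let $X$ be uniform on $\mathcal I$, and divide $\mathcal I$ into $n$ blocks of length $L=1/(Mn)$. Let $\rho$ be a measure-preserving map that sends each block to itself. The two distributions have class probabilities $\eta_0=X$ and $\eta_1=\rho(X)$. Both have the soft label $S=C_h\bar\eta$, in which $\bar\eta=(\eta_0+\eta_1)/2$. They share the law of $(X,S)$, and both satisfy Assumption \ref{ass:density} with prior $\pi$ and $p=0$.

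Apply \eqref{eq:rank} to $\eta_0$, $\eta_1$ and $\bar\eta$. For every $g$,
\begin{equation}
\frac{D_{\eta_0}(g)+D_{\eta_1}(g)}2=\frac{\E|X-X'|-\E|\bar\eta-\bar\eta'|}4+D_{\bar\eta}(g).
\label{eq:twopoint}
\end{equation}
On each block, $X$ and $\bar\eta$ take values in that block and have the same mean. Hence pairs from different blocks contribute equally to the two expectations in \eqref{eq:twopoint}. Let $\ell$ be the mean of $|\bar\eta-\bar\eta'|$ given that the two samples lie in the same block. Since $D_{\bar\eta}(g)\geq0$,
\begin{equation}
\frac{D_{\eta_0}(g)+D_{\eta_1}(g)}2\geq\frac{ML}4\left(\frac L3-\ell\right).
\label{eq:lower}
\end{equation}

For Assumption \ref{ass:ms}, let $\rho$ reflect each block about its center. Then $\bar\eta$ is the center of the block, so $\ell=0$. Both distributions satisfy the assumption with $\epsilon^2=C_h^2L^2/12$, and the right side of \eqref{eq:lower} is $ML^2/12=M\epsilon^2/C_h^2$.

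For Assumption \ref{ass:uniform}, let $\rho$ exchange the two halves of each block by translation. Then $|\bar\eta-\eta_0|=|\bar\eta-\eta_1|=L/4$, so both distributions satisfy the assumption with $\epsilon=C_hL/4$. On each block, $\bar\eta$ is uniform on an interval of length $L/2$, so $\ell=L/6$. The right side of \eqref{eq:lower} is $ML^2/24=2M\epsilon^2/(3C_h^2)$.

Dividing by $\pi(1-\pi)$ proves both statements.

\end{document}
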